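\documentclass{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,hyperref}

\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{example}[theorem]{\bf Example}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{assumption}{\bf Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Variable relaxation and the threshold $\sqrt5$]{Projection Contractions for Strongly Pseudomonotone Normal Cone Laws: Variable Relaxation and the Sharp Threshold $\sqrt5$}
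\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H05, 47H09, 47J20, 34A60}
\keywords{Normal cone law; Variational inequality; Strong pseudomonotonicity; Contraction; Relaxation parameter; Sharp constant}

\begin{abstract}
The algebraic law in the coupled system of Zeng, Chen and Phat can be solved by a projection contraction when the feedback is small, and by a variational inequality argument when the frozen operator is $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma$. We ask how much of the second regime the contraction argument recovers if its relaxation parameter may depend on the point. In every Hilbert space of dimension at least two, the answer is exactly the range $L<\sqrt5\,\gamma$. In this range, an explicit scalar factor turns the projection map into a contraction on every closed convex constraint set. At $L=\sqrt5\,\gamma$ we construct an operator for which no factor works, even near the solution. At relative distance $\delta$ below the threshold, the best contraction constant is $1-\Theta(\delta^2)$ in the worst case. When the coupling operator is the identity and $\gamma\ge2/3$, the smallness condition $\beta_h<1$ on the feedback is replaced by the sharp condition $\beta_h^2<1-2\gamma+5\gamma^2$. Below the threshold, the whole coupled system becomes a single Banach fixed-point problem.
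\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Differential variational inequalities couple an evolution equation to a constraint that determines an auxiliary variable implicitly \cite{PS08,BT20}. Zeng, Chen and Phat \cite{ZCP} recently studied the Hilbert space model
\begin{equation}\label{eq:system}
\dot x=Ax+f(t,x,u),\qquad u\in h(t,x,u)-N_{K(t)}(Pu),\qquad x(0)=x_0,
\end{equation}
where $P$ is a coercive linear operator and $N_{K(t)}$ is the normal cone to a moving convex set. For frozen $(t,x)$ and $y=Pu$, the inclusion is the variational inequality on $K=K(t)$ for
\begin{equation}\label{eq:frozen}
F(y)=F_{t,x}(y):=P^{-1}y-h(t,x,P^{-1}y).
\end{equation}
It is also the fixed-point equation
\begin{equation}\label{eq:proj}
y=\proj_K\bigl(y-\rho F(y)\bigr),\qquad\rho>0.
\end{equation}

Three hypotheses appear in \cite{ZCP}. The main one requires $F$ to be $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma$. The second is a smallness condition on the Lipschitz constant $\beta_h$ of $h(t,x,\cdot)$, which makes \eqref{eq:proj} a contraction; for $P=I$ it reads $\beta_h<1$. The third supplies the nonmonotone examples: $F=aG$, where $G$ is strongly monotone and the scalar weight satisfies $\inf a>0$. Smallness is strictly stronger than the main hypothesis \cite[Remark~3.7]{ZCP}. That comparison keeps $\rho$ constant, although the solutions of \eqref{eq:proj} are the same for every positive function $\rho(y)$. This suggests the following question.
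\begin{quote}
\emph{For which values of $L/\gamma$, and for how strong a feedback, can one always choose a function $\rho(y)$ that makes the right-hand side of \eqref{eq:proj} a contraction?}
\end{quote}
A constant $\rho$ can fail as soon as $L>\gamma$ (Example~\ref{ex:constant}). On the real line, the choice $\rho(y)=(y-\bar y)/F(y)$, where $F(\bar y)=0$, succeeds for every ratio. We show that in all higher dimensions the dividing value is $\sqrt5$.

For Lipschitz strongly monotone operators, the contraction argument goes back to Zarantonello \cite{Zar60} and Lions and Stampacchia \cite{LS67}. Under strong pseudomonotonicity, unique solvability is due to Kim, Vuong and Khanh \cite{KVK16}. Khanh and Vuong \cite{KV14} proved that small projection steps reduce the distance to the solution linearly, whatever the ratio $L/\gamma$. Such estimates compare a point with the solution only. The same holds for star monotonicity \cite{KL26} and for the solution-dependent step lengths in \cite[Theorem~3.7]{RGL26}. A contraction must compare all pairs of points, and for $K=H$ it forces $\rho F$ to be strongly monotone.

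The closest earlier work therefore concerns positive multiples of operators. It descends from the problem of convexifying a quasiconvex function, studied by de Finetti, Fenchel and Kannai \cite{dF49,Fen56,Kan77}. Hadjisavvas \cite{Had03} treats positive multiples of a pseudomonotone operator as equivalent, and John \cite{John01} studies demand relations that become monotone after rescaling. Bianchi, Hadjisavvas and Schaible \cite{BHS03} determine the maps on the whole space for which $F$ and $-F$ are both pseudomonotone. Crouzeix and Rapcs\'ak \cite{CR05} ask when a field has the direction of the gradient of a pseudoconvex or convex function. We know of no result in this literature that derives a strongly monotone multiple from a bound on $L/\gamma$.

There are two obstacles.
\begin{enumerate}
\item[(i)] \textit{Missing directions.} Pseudomonotonicity gives a sign to $\inner{DF(y)v}{v}$ only for $v\perp F(y)$. The gradient of one scalar function must repair all other directions, uniformly in the dimension.
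\item[(ii)] \textit{Realizing the worst case.} The Jacobians that are extremal at a single point need not fit together into one operator. An optimal example must assemble them without any loss in $L$ or $\gamma$.
\end{enumerate}

To treat the size of $F$ and the size of the feedback together, we bound the Lipschitz constant of $F-\sigma I$, where $0\le\sigma\le\frac32\gamma$. The critical value is
\begin{equation}\label{eq:threshold}
\beta_*:=\sqrt{4\gamma^2+(\gamma-\sigma)^2}.
\end{equation}
The case $\sigma=0$ gives the condition $L<\sqrt5\,\gamma$. The case $P=I$, $\sigma=1$ gives $\beta_h^2<1-2\gamma+5\gamma^2$ for $\gamma\ge2/3$; at $\gamma=1$ this doubles the feedback allowed by the smallness condition. Our results are the following.
\begin{itemize}
\item Below $\beta_*$, an explicit function $\rho$ makes $\rho F$ Lipschitz and strongly monotone, on any closed convex domain and with absolute constants (Theorem~\ref{thm:positive}).
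\item At $\beta_*$, there is an operator that admits no contracting relaxation and is not of the weighted form $aG$ (Theorem~\ref{thm:negative} and Corollary~\ref{cor:sharp}).
\item At $\beta_*-\delta\gamma$, the two theorems give matching orders. In the worst case, the best modulus of $\rho F$ with $\rho\le1$ has order $\delta\gamma$, and the best contraction constant $q$ has $1-q$ of order $\delta^2$.
\item Below $\beta_*$, system \eqref{eq:system} is the fixed-point equation of one contraction acting on pairs of trajectories (Theorem~\ref{thm:coupled}).
\end{itemize}

Section~\ref{sec:prelim} fixes notation and recalls the facts we use. Section~\ref{sec:positive} constructs the relaxation, and Section~\ref{sec:negative} proves that the threshold is sharp. Section~\ref{sec:coupled} returns to the coupled system, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

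Throughout, $H$ is a real Hilbert space, and $C$ and $K$ denote nonempty closed convex subsets of $H$.

\subsection{Variational Inequalities}
An operator $F:C\to H$ is \emph{strongly monotone} with modulus $\mu>0$ if $\inner{F(y')-F(y)}{y'-y}\ge\mu\norm{y'-y}^2$ on $C$. It is \emph{strongly pseudomonotone} with modulus $\gamma>0$ if
\begin{equation}\label{eq:spm}
\inner{F(y)}{y'-y}\ge0\quad\Longrightarrow\quad\inner{F(y')}{y'-y}\ge\gamma\norm{y'-y}^2\qquad(y,y'\in C).
\end{equation}
We write $\Sol(K,F)$ for the set of $y\in K$ with $\inner{F(y)}{y'-y}\ge0$ for all $y'\in K$. These points are exactly the solutions of \eqref{eq:proj}.

\begin{lemma}[\bf solvability and sensitivity]\label{lem:vi}
Let $F:C\to H$ be Lipschitz and satisfy \eqref{eq:spm}. Then $\Sol(C,F)$ consists of one point $\bar y$. If $\tilde y\in\Sol(C,\tilde F)$ for another operator $\tilde F$, then $\gamma\norm{\bar y-\tilde y}\le\|F(\tilde y)-\tilde F(\tilde y)\|$.
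\end{lemma}
The two assertions are \cite[Theorem~2.1]{KVK16} and \cite[Lemma~2.5]{ZCP}. The next observation, in the spirit of \cite{Had03}, shows that scalar factors are the only changes of $F$ that respect every constraint.

\begin{lemma}[\bf operators with the same solutions]\label{lem:equiv}
Two operators $F,G:H\to H$ satisfy $\Sol(K,F)=\Sol(K,G)$ for all $K$ if and only if $G=\rho F$ for some $\rho:H\to(0,\infty)$.
\end{lemma}
\begin{proof}
Sufficiency is clear. Conversely, $K=H$ shows that $F$ and $G$ have the same zeros. If $F(y)\ne0$, the half-space $K=\{y':\inner{F(y)}{y'-y}\ge0\}$ shows that $G(y)$ is a nonnegative multiple of $F(y)$.
\end{proof}

\begin{definition}[\bf the operator class]\rm
Let $\gamma>0$, $0\le\sigma\le\frac32\gamma$ and $0\le\delta\le\frac14$; these ranges are in force from now on. We denote by $\mathcal F_\delta(C;\gamma,\sigma)$ the set of $F:C\to H$ that satisfy \eqref{eq:spm} and for which $F-\sigma I$ is $(\beta_*-\delta\gamma)$-Lipschitz.
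\end{definition}
Note that $2\gamma\le\beta_*\le\sqrt5\,\gamma$, so every such $F$ is $4\gamma$-Lipschitz.

\begin{example}[\bf failure of constant relaxation]\label{ex:constant}\rm
For $0<\eps\le1$, put $\phi(r):=\max\{r,\min\{(1+\eps)r,1\}\}$ and $F(y):=\phi(\norm y)y/\norm y$, with $F(0)=0$. Since $\phi(r)\ge r$, \eqref{eq:spm} holds with $\gamma=1$. The derivative of $F$ is symmetric with spectrum in $[0,1+\eps]$, so $F$ is $(1+\eps)$-Lipschitz and $F-I$ is $1$-Lipschitz. However, $F$ is not injective. Hence $I-\rho F$ is not a contraction for any constant $\rho$, nor for any $\rho$ that depends only on the value $F(y)$.
\end{example}

\subsection{Lipschitz Maps and Quadratic Forms}
A Lipschitz map $\Psi$ on a finite-dimensional convex set with nonempty interior is differentiable almost everywhere. If, for a fixed $v$, the vectors $D\Psi(y)v$ lie in a closed convex set for almost every $y$, then so do all increments $\Psi(y+v)-\Psi(y)$. This follows by mollification and continuity, and we use it without further comment.

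If $\ell,c>0$ and $E^2\le4\ell c$, then
\begin{equation}\label{eq:quad}
\ell r_1^2-Er_1r_2+cr_2^2\ge\frac{4\ell c-E^2}{8(\ell+c)}\,(r_1+r_2)^2 .
\end{equation}
Indeed, the least eigenvalue of this form is at least its determinant divided by its trace.

\section{An Explicit Relaxation below the Threshold}\label{sec:positive}

Let $\Pi$ be the orthogonal projection onto the closed linear span $V$ of $C-C$. Replacing $F$ by $\Pi F$ preserves the class $\mathcal F_\delta(C;\gamma,\sigma)$ and leaves the right-hand side of \eqref{eq:proj} unchanged for all $K\subset C$. We may therefore assume that $F$ takes values in $V$.

Let $\mathcal D:=\{(\xi,\phi)\in H\times H:\inner{\phi}{\xi}\ge\norm\xi^2\}$. For $(\xi,\phi)\in\mathcal D$ with $\phi\ne0$, put
\begin{equation}\label{eq:znp}
n:=\frac{\phi}{\norm\phi},\qquad z:=\frac{\xi}{\norm\phi},\qquad p:=\inner zn,\qquad\text{so that}\quad\norm z^2\le p\le\norm z\le1,
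\end{equation}
and define
\begin{equation}\label{eq:rule}
\varrho(\xi,\phi):=\max\Bigl\{p\norm z,\ \frac p8,\ \frac{p+10^{-3}}{16}\Bigr\}^{1/2}.
\end{equation}
If $\phi=0$, then $\xi=0$, and we set $\varrho(0,0):=1$. Thus $1/127\le\varrho\le1$. The first entry of the maximum is responsible for the threshold. The other two handle points where the operator is large compared with the distance to the solution, as happens near an active constraint.

\begin{lemma}[\bf Lipschitz continuity of the rescaling]\label{lem:Gamma}
The map $\Gamma(\xi,\phi):=\varrho(\xi,\phi)\phi$ satisfies
\[
\norm{\Gamma(\xi,\phi)-\Gamma(\xi',\phi')}\le\Lambda\bigl(\norm{\xi-\xi'}+\norm{\phi-\phi'}\bigr)
\]
on $\mathcal D$, with an absolute constant $\Lambda\ge1$.
\end{lemma}
\begin{proof}
Assume $\norm\phi\le\norm{\phi'}$. The case $\phi=0$ follows from $\varrho\le1$. Otherwise, using $\norm\xi\le\norm\phi$, we have
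\[
\norm{\phi'}\norm{n-n'}\le2\norm{\phi-\phi'},\qquad
\norm{\phi'}\norm{z-z'}\le\norm{\xi-\xi'}+\norm{\phi-\phi'}.
\]
The maximum in \eqref{eq:rule} is a Lipschitz function of $(z,n)$ on the product of the unit balls, and $\varrho\ge1/127$. Hence $|\varrho-\varrho'|$ is at most an absolute multiple of $\norm{z-z'}+\norm{n-n'}$. It remains to use $\norm{\varrho\phi-\varrho'\phi'}\le\norm{\phi-\phi'}+\norm{\phi'}|\varrho-\varrho'|$.
\end{proof}

\begin{theorem}[\bf explicit contracting relaxation]\label{thm:positive}
Let $F\in\mathcal F_\delta(C;\gamma,\sigma)$ take values in $V$, and let $\Sol(C,F)=\{\bar y\}$. Put
\[
\rho(y):=\varrho\bigl(\gamma(y-\bar y),F(y)\bigr),\qquad G:=\rho F,\qquad c_0:=1/18000 .
\]
Then $1/127\le\rho\le1$, the operator $G$ is $5\Lambda\gamma$-Lipschitz, and
\begin{equation}\label{eq:strong}
\inner{G(y')-G(y)}{y'-y}\ge c_0\delta\gamma\norm{y'-y}^2\qquad(y,y'\in C).
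\end{equation}
If $\delta>0$ and $\rho_0:=c_0\delta/(25\Lambda^2\gamma)$, then $I-\rho_0G$, and hence $\proj_K\circ(I-\rho_0G)$ for every $K\subset C$, is Lipschitz on $C$ with constant
\begin{equation}\label{eq:q}
q:=\sqrt{1-\bigl(c_0\delta/(5\Lambda)\bigr)^2}<1.
\end{equation}
\end{theorem}

\begin{proof}
After scaling and translation, $\gamma=1$ and $\bar y=0$. By \eqref{eq:spm}, $(y,F(y))\in\mathcal D$ for all $y\in C$. So $G(y)=\Gamma(y,F(y))$ is well defined, and it is $5\Lambda$-Lipschitz by Lemma~\ref{lem:Gamma}. The last assertion follows from \eqref{eq:strong} by expanding the squared norm. It remains to prove \eqref{eq:strong}.

Suppose first that $H$ is finite-dimensional and $C$ has nonempty interior. Fix an interior point $y\ne0$ at which $F$ and $\rho$ are differentiable; almost every point is of this kind. Let $B:=DF(y)$, and let $n,z,p$ be given by \eqref{eq:znp} for $(y,F(y))$, so that $p>0$. For $v\in H$, put $s:=\inner nv$ and
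\[
Q:=\frac{\inner{DG(y)v}{v}}{\rho(y)}=\inner{Bv}{v}+s\norm{F(y)}\,\partial_v\log\rho .
\]
Since $140\cdot127<18000$, it suffices to show that
\begin{equation}\label{eq:goal}
Q\ge\frac{\delta}{140}\norm v^2 .
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:derivs}
\norm{F(y)}\,\partial_vp=s+\inner{z-2pn}{Bv},\qquad
\norm{F(y)}\,\partial_v\log\norm z=\frac{\inner zv}{\norm z^2}-\inner n{Bv}.
\end{equation}

Choose an entry of \eqref{eq:rule} that attains the maximum at $y$. It touches $\rho^2$ from below, so the two functions have the same derivative at $y$. Let $X:=1/p$ if it is the first or second entry, and $X:=1/(p+10^{-3})$ if it is the third. Define
\[
d:=\tfrac X2(pn-z)\perp n,\qquad w:=n+d,\qquad W:=\norm w=\sqrt{1+\norm d^2}.
\]
Since $v-sw\perp n$, we can write $v=r_1e+sw$ with $r_1\ge0$ and a unit vector $e\perp n$. Put $r_2:=|s|W$, so that $\norm v\le r_1+r_2$. Decompose $B^*e=\ell e+b$ with $b\perp e$. If $r_1=0$, we take $e=b=0$ and $\ell=1$ instead. In both cases
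\begin{equation}\label{eq:tangent}
\inner{Bv}{r_1e}=\ell r_1^2+r_1s\inner{w}{\ell e+b}.
\end{equation}

\medskip\noindent{\bf Claim 1.} {\em We have $1\le\ell\le5$ and $\norm b^2\le\ell(5-\ell)-\delta$.}

\medskip
This is trivial if $r_1=0$. Otherwise $\inner{F(y)}{e}=0$, and \eqref{eq:spm} gives $\inner{F(y+\eps e)-F(y)}{e}\ge\eps$ for small $\eps>0$. Hence $\ell\ge1$; this is the usual first-order test for pseudomonotonicity \cite{KSC93}. The Lipschitz bound gives
\[
(\ell-\sigma)^2+\norm b^2\le(\beta_*-\delta)^2\le4+(1-\sigma)^2-\delta .
\]
Thus $\norm b^2\le5-\ell^2+2\sigma(\ell-1)-\delta\le5\ell-\ell^2-\delta$, which also forces $\ell\le5$.

\medskip\noindent{\bf Claim 2.} {\em Inequality \eqref{eq:goal} holds if the first entry was chosen.}

\medskip
Let $c:=p/\norm z^2\ge1$. Here $z/p=n-2d$, and therefore
\[
z/p-3n=-2w,\qquad 1/p=c(1+4\norm d^2),\qquad z/\norm z^2=c(n-2d).
\]
By \eqref{eq:derivs} and \eqref{eq:tangent},
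\begin{align*}
Q&=\inner{Bv}{v-sw}+\frac{cs}2\Bigl(s(1+4\norm d^2)+\inner{n-2d}{v}\Bigr)\\
&=\inner{Bv}{r_1e}+cs^2W^2-csr_1\inner we
\ \ge\ \ell r_1^2-Er_1r_2+cr_2^2,
\end{align*}
where $E:=|\inner{w}{(\ell-c)e+b}|/W$.

If $c\le5$, we use $E^2\le(\ell-c)^2+\norm b^2$ and Claim 1 to obtain the central estimate
\[
4\ell c-E^2\ge\ell(6c-5)-c^2+\delta\ge(c-1)(5-c)+\delta\ge\delta .
\]
Then \eqref{eq:quad} gives $Q\ge\delta\norm v^2/80$.

Now let $c>5$. The first entry dominates the second, so $\norm z\ge1/8$. Hence $c\le8$ and $1+4\norm d^2=(c\norm z)^{-2}\le64/c^2$. It follows that
\[
\frac{\norm d^2}{W^2}\le\frac{64-c^2}{64+3c^2}\le\frac{64-c^2}{139}.
\]
We also have $|\inner we|\le\norm d$, $0<c-\ell\le\frac78c$, $c\sqrt{64-c^2}\le32$ and $\norm b\le2\sqrt\ell$. Consequently,
\[
E\le\frac{28}{\sqrt{139}}+2\sqrt\ell\le4.4\sqrt\ell,\qquad 4\ell c-E^2\ge0.64\,\ell .
\]
By \eqref{eq:quad}, $Q\ge0.64\norm v^2/72$, which implies \eqref{eq:goal}.

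\medskip\noindent{\bf Claim 3.} {\em Inequality \eqref{eq:goal} holds if the second or third entry was chosen.}

\medskip
Let $\eta:=1-pX/2\in[\frac12,1]$. We first check that
\begin{equation}\label{eq:X}
2X\ge5.1\,W^2+19\,\eta W+5\eta^2 .
\end{equation}
For the second entry, $\eta=\frac12$ and $\norm z\le\frac18$. With $R:=\norm z/p\ge1$ we have $W^2=(R^2+3)/4$ and, by \eqref{eq:znp}, $X\ge\max\{8R,R^2\}$. The right-hand side of \eqref{eq:X} is convex in $R$, equals $15.85$ at $R=1$, and is less than $126$ at $R=8$. So it is at most $16R$ on $[1,8]$. Its quotient by $R^2$ is decreasing, so it is at most $2R^2$ for $R\ge8$.

For the third entry, $p\le10^{-3}$, so $X\ge500$. Moreover, $\norm d^2\le X^2p/4\le X/4$. The right-hand side of \eqref{eq:X} is then at most $7.1W^2+51\le1.775X+58.1\le2X$. This proves \eqref{eq:X}.

In both cases, \eqref{eq:derivs} gives
\[
Q=\inner{Bv}{r_1e}+\eta s\inner{Bv}{n}+\tfrac12Xs^2 .
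\]
By Claim 1, $\norm{\ell e+b}\le\sqrt{5\ell}$. Since $\sigma\ge0$ and $\norm{B-\sigma I}\le\sqrt5$, we also have $s\inner{Bv}n\ge-\sqrt5\,r_2(r_1+r_2)/W$. Together with \eqref{eq:tangent}, these bounds yield
\[
Q\ge\ell r_1^2-Er_1r_2+\Bigl(\frac{X}{2W^2}-\frac{\sqrt5\,\eta}{W}\Bigr)r_2^2,\qquad E:=\sqrt{5\ell}\,\Bigl(1+\frac\eta W\Bigr).
\]
By \eqref{eq:X} and $4\sqrt5<9$, the coefficient of $r_2^2$ is at least $c':=\frac54(1+\eta/W)^2+\frac1{40}$. Since $c'\le6$ and $4\ell c'-E^2=\ell/10$, inequality \eqref{eq:quad} gives $Q\ge\norm v^2/560$. As $\delta\le\frac14$, this implies \eqref{eq:goal} and settles the finite-dimensional case.

\medskip\noindent{\bf Claim 4.} {\em Inequality \eqref{eq:strong} holds for arbitrary $H$ and $C$.}

\medskip
Fix distinct $y,y'\in C$. Since $0\in C$, the space $V$ is the closed span of $C$. Choose subspaces $V_m$, each spanned by finitely many points of $C$ including $y$ and $y'$, whose orthogonal projections satisfy $\Pi_mF(y)\to F(y)$ and $\Pi_mF(y')\to F(y')$. The set $C_m:=C\cap V_m$ has nonempty interior in $V_m$. The operator $\Pi_mF$ belongs to $\mathcal F_\delta(C_m;1,\sigma)$, and $0\in\Sol(C_m,\Pi_mF)$. The finite-dimensional case gives
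\[
\inner{\Gamma(y',\Pi_mF(y'))-\Gamma(y,\Pi_mF(y))}{y'-y}\ge c_0\delta\norm{y'-y}^2 .
\]
Letting $m\to\infty$ and using Lemma~\ref{lem:Gamma} finishes the proof.
\end{proof}

\section{Sharpness of the Threshold}\label{sec:negative}

In this section $\dim H\ge2$. Fix orthonormal vectors $e_1,e_2$, and let the subscripts $1,2$ denote the corresponding coordinates of a vector. In the construction we normalize $\gamma=1$ and put $k:=1-\sigma\in[-\frac12,1]$. Then
\[
\beta_*=\sqrt{4+k^2},\qquad\beta_*-|k|\ge1.
\]

The operator will be a small oscillating perturbation of the identity. Along a path that zigzags with slopes $\pm1$ about the ray $\R_+e_1$, its direction turns against the sideways motion. A monotone multiple must offset this turning by growing in norm. At the threshold, the turning uses up all of the linear growth that is available.

We begin with a periodic building block. It uses the layers-within-layers technique known from laminates \cite{Mul99}.

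\begin{lemma}[\bf a periodic zigzag cell]\label{lem:cell}
For every $\eps\in(0,\frac12)$ there are a bounded map $\psi:H\to\operatorname{span}\{e_1,e_2\}$ and a $1$-periodic, $1$-Lipschitz function $\zeta:\R\to\R$ such that
\begin{itemize}
\item[\bf(i)] $kI+\psi$ is $(\beta_*+\eps)$-Lipschitz;
\item[\bf(ii)] $\inner{\psi(y+v)-\psi(y)}{v}\ge-\eps\norm v^2-8|v_1|\norm v$ for all $y,v\in H$;
\item[\bf(iii)] $\psi_2(re_1+\zeta(r)e_2)=-2\zeta(r)$ for all $r$, and $\int_0^1\zeta'(r)^2\,\ud r\ge1-\eps$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $\psi$ will depend only on $(y_1,y_2)$, so it suffices to work in the plane. Let $m:=k/(2+k)$. Then $|m|\le\frac13$ and $k-2m=km$.

Choose disjoint closed intervals $I_\pm\subset(0,1)$ of total length at least $1-\eps$, and a $1$-periodic Lipschitz function $s$ of mean zero with $|s|\le1$ and $s=\pm1$ on $I_\pm$. Put $Z(r):=m\int_0^rs$.

Let $0<2\eta_2\le\eta_1$. Since $|Z'|=|m|<1$ on $I_\pm$, there is a $1$-periodic sawtooth function $\xi$ that vanishes on $[0,1]\setminus(I_+\cup I_-)$ and satisfies $|\xi|\le\eta_2$ and $|Z'+\xi'|=1$ a.e.\ on $I_\pm$. Put $\zeta:=Z+\xi$. Let $\pi$ be the projection of $\R$ onto $[-\eta_1,\eta_1]$, and let $\chi(d):=\min\{1,\max\{0,2-2|d|/\eta_1\}\}$. Define
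\[
\psi_1:=s\,\bigl(2\pi(d)+k\chi(d)\xi\bigr),\qquad\psi_2:=-2\bigl(Z+\chi(d)\xi\bigr),\qquad d:=y_2-Z,
\]
where $s$, $Z$ and $\xi$ are evaluated at $y_1$. On the graph of $\zeta$ we have $d=\xi$ and $\chi(d)=1$. This gives {\bf(iii)}.

In $D\psi$, the terms containing $s'$ are $O(\eta_1)$, and those containing $\chi'$ are $O(\eta_2/\eta_1)$. Choose $\eta_1$, and then $\eta_2$, so that together they form a matrix of norm at most $\eps$. Let $M$ be the remaining part of $kI+D\psi$. Almost everywhere,
\[
M=\begin{pmatrix}k&0\\-2ms&k\end{pmatrix}\ \text{ if }|d|>\eta_1,\qquad
M=\begin{pmatrix}k-2ms^2+ks\chi\xi'&2s\\-2(ms+\chi\xi')&k\end{pmatrix}\ \text{ if }|d|<\eta_1 .
\]
The first matrix has norm at most $\frac53<\beta_*$. For the second, suppose that $|s|=1$, and let $\vartheta:=ms+\chi\xi'=(1-\chi)Z'+\chi\zeta'\in[-1,1]$. The identity $k-2m=km$ gives the factorization
\[
M=\begin{pmatrix}s&0\\0&1\end{pmatrix}\begin{pmatrix}k&2\\-2&k\end{pmatrix}\begin{pmatrix}\vartheta&0\\0&1\end{pmatrix},
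\]
so $\norm M\le\beta_*$. The same factorization bounds the matrices $M_\pm$ obtained by setting $s=\pm1$ and $\xi'=0$. If $|s|<1$, then $\xi'=0$ and, for the appropriate sign,
\[
M=|s|M_\pm+(1-|s|)\diag(k+2m|s|,\,k).
\]
The diagonal matrix has norm at most $\frac53$, so again $\norm M\le\beta_*$. This proves {\bf(i)}.

Finally, $\norm{D\psi}\le4$ and $|\partial_2\psi_2|\le\eps$ a.e. Hence $\inner{D\psi\,v}{v}\ge-\eps\norm v^2-8|v_1|\norm v$, which gives {\bf(ii)}.
\end{proof}

\begin{theorem}[\bf extremal operators]\label{thm:negative}
There is $F\in\mathcal F_\delta(H;\gamma,\sigma)$ with $F(0)=0$ such that the following hold for every neighborhood $\Omega$ of $0$ and every function $\rho:\Omega\to(0,\infty)$, continuous or not.
\begin{itemize}
\item[\bf(i)] If $\rho\le1$ and $\rho F$ is strongly monotone on $\Omega$ with modulus $\mu>0$, then $\mu\le\delta\gamma$.
\item[\bf(ii)] If $I-\rho F$ is $q$-Lipschitz on $\Omega$ with $q<1$, then $1-q^2\le8\delta^2$.
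\end{itemize}
In particular, neither situation can occur when $\delta=0$.
\end{theorem}

\begin{proof}
Let $\gamma=1$. Put $\theta(r):=r/(4+4r)$ and $J(y):=\theta(\norm y)y$. Then $\norm{DJ(y)}\le\min\{\frac14,\frac12\norm y\}$. Since $\theta$ is increasing,
\begin{equation}\label{eq:J}
\inner{J(y')-J(y)}{y'-y}\ge\tfrac12\bigl(\theta(\norm y)+\theta(\norm{y'})\bigr)\norm{y'-y}^2 ;
\end{equation}
the difference of the two sides is $\frac12(\theta(\norm{y'})-\theta(\norm y))(\norm{y'}^2-\norm y^2)$. The map $J$ will absorb the errors in Lemma~\ref{lem:cell}{\bf(ii)}. Define
\[
b_1:=\frac1{100},\qquad a_j:=b_j^2,\qquad b_{j+1}:=\frac{a_j}{100},\qquad
\nu_j:=\frac{\theta(a_j/2)}2,\qquad\eps_j:=\frac{a_j\nu_j}{400},
\]
and consider the tubes
\[
U_j:=\{y:\ a_j/2\le y_1\le2b_j,\ \norm{y-y_1e_1}\le\eps_j\}.
\]
Each $U_j$ is at distance more than $\eps_j$ from the other tubes. Let $\Theta_j:H\to[0,1]$ be Lipschitz, vanish outside $U_j$, and equal $1$ where $a_j\le y_1\le b_j$ and $\norm{y-y_1e_1}\le\eps_j/2$. Take $\psi$ and $\zeta$ from Lemma~\ref{lem:cell} with $\eps=\eps_j/2$, and put
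\[
\varphi^j(y):=\lambda_j\Theta_j(y)\,\psi(y/\lambda_j),\qquad\zeta_j(r):=\lambda_j\zeta(r/\lambda_j).
\]
The increment $\varphi^j(y+v)-\varphi^j(y)$ equals $\Theta_j(y)$ times the increment of $\lambda_j\psi(\cdot/\lambda_j)$, up to an error $O(\lambda_j)\norm v$ for fixed $j$. Since $0\le\Theta_j\le1$ and $|k|\le\beta_*$, the map $\varphi^j$ satisfies Lemma~\ref{lem:cell}{\bf(i)} and {\bf(ii)} with $\eps=\eps_j$ once $\lambda_j>0$ is small. Rapidly oscillating periodic functions converge weakly to their mean, so we may also arrange that
\begin{equation}\label{eq:small}
\sup\|\varphi^j\|\le\frac{\eps_j\nu_j}2,\qquad\sup|\zeta_j|\le\frac{\eps_j}2,\qquad
\int_{a_j}^{b_j}\zeta_j'(r)^2\,\frac{\ud r}r\ge(1-\eps_j)\log\frac{b_j}{a_j}.
\end{equation}
Our operator is
\[
F:=I+J+\Phi,\qquad\Phi:=\sum_{j\ge1}\tau_j\varphi^j,\qquad\tau_j:=1-\delta-3b_j\in(0,1).
\]
It is continuous, and $F(0)=0$.

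\medskip\noindent{\bf Claim 1.} {\em The map $F-\sigma I$ is $(\beta_*-\delta)$-Lipschitz.}

\medskip
Near $U_j$ we have $\norm y<3b_j$ and $F-\sigma I=\tau_j(kI+\varphi^j)+(1-\tau_j)kI+J$. The local Lipschitz constant there is at most
\[
\tau_j\beta_*+\eps_j+(1-\tau_j)|k|+\tfrac32b_j\le\beta_*-(1-\tau_j)+3b_j=\beta_*-\delta .
\]
Near any other nonzero point it is at most $|k|+\frac14\le\beta_*-\delta$. The claim follows by restricting $F$ to segments.

\medskip\noindent{\bf Claim 2.} {\em The operator $F$ is strongly pseudomonotone with modulus $1$.}

\medskip
Let $v:=y'-y\ne0$ and $\inner{F(y)}{v}\ge0$. The desired conclusion certainly holds if
\begin{equation}\label{eq:pair}
\inner{F(y')-F(y)}{v}\ge\norm v^2 .
\end{equation}
This is the case when neither point lies in a tube. Otherwise, let $j$ be the least index for which $U_j$ contains $y$ or $y'$. By \eqref{eq:J}, inequality \eqref{eq:pair} follows from
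\[
\inner{\Phi(y')-\Phi(y)}{v}\ge-\nu_j\norm v^2 .
\]
If $\norm v\ge\eps_j$, this holds because $\norm{\Phi(y')-\Phi(y)}\le\eps_j\nu_j$. If $\norm v<\eps_j$, then $\Phi=\tau_j\varphi^j$ at both points, and it holds by Lemma~\ref{lem:cell}{\bf(ii)} whenever $|v_1|\le\nu_j\norm v/16$.

There remains the case $\norm v<\eps_j$ and $|v_1|>\nu_j\norm v/16$. Each point $\tilde y\in\{y,y'\}$ has $\tilde y_1\ge a_j/4$ and lies within $2\eps_j$ of $\R e_1$. So $F(\tilde y)$ lies within $3\eps_j$ of a vector $re_1$ with $r\ge a_j/4$, and
\[
\operatorname{sign}(v_1)\inner{F(\tilde y)}{v}\ge\Bigl(\frac{a_j\nu_j}{64}-3\eps_j\Bigr)\norm v>\norm v^2 .
\]
Taking $\tilde y=y$ shows that $v_1>0$. Taking $\tilde y=y'$ then proves the claim.

\medskip
Now let $G:=\rho F$ be as in {\bf(i)} or {\bf(ii)}. In case {\bf(ii)}, $G$ is strongly monotone with modulus $\mu:=1-q$, and $\norm{G(y)}\le2\norm y\le2\norm{F(y)}$. Thus in both cases $\norm{G(y)}\ge\mu\norm y$, and $\rho\le2$ away from $0$.

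For large $j$, the path $y(r):=re_1+\zeta_j(r)e_2$, $a_j\le r\le b_j$, lies in $\Omega$. Below, $o(1)$ and $O(1)$ refer to $j\to\infty$, uniformly for almost every $r\in[a_j,b_j]$, and primes denote derivatives in $r$. We have $\zeta_j/r=o(1)$. By Lemma~\ref{lem:cell}{\bf(iii)}, $F(y(r))=F_1e_1+F_2e_2$ with
\[
F_1=r(1+o(1)),\qquad F_1'=O(1),\qquad F_2=\bigl(1+\theta(\norm{y(r)})-2\tau_j\bigr)\zeta_j .
\]
Hence the Lipschitz function $\kappa:=F_2/F_1$ satisfies
\begin{equation}\label{eq:kappa}
\kappa=o(1),\qquad r\kappa'=-(1-2\delta)\zeta_j'+o(1).
\end{equation}
Write $G(y(r))=g(r)(e_1+\kappa(r)e_2)$, where $g=\rho F_1$. For large $j$ we have $\mu r/2\le g\le3r$.

\medskip\noindent{\bf Claim 3.} {\em The function $g$ is differentiable a.e. If a constant $\alpha\ge0$ satisfies
\[
S:=\frac rg\,\inner{(G\circ y)'}{y'}\ge\alpha\,(\zeta_j')^2-o(1),
\]
then $\alpha\le2\delta$.}

\medskip
For $r<\tilde r$, let $\omega\in[-1,1]$ be the difference quotient of $\zeta_j$ on $[r,\tilde r]$. Monotonicity of $G$ gives
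\[
g(\tilde r)\bigl(1+\kappa(\tilde r)\omega\bigr)\ge g(r)\bigl(1+\kappa(r)\omega\bigr).
\]
Since $\kappa$ is small and Lipschitz, $\log g(r)+C_jr$ is nondecreasing for some constant $C_j$. By Lebesgue's theorem on monotone functions, $g$ is differentiable a.e.\ and
\begin{equation}\label{eq:budget}
\int_{a_j}^{b_j}\frac{g'}g\,\ud r\le\log\frac{g(b_j)}{g(a_j)}\le\log\frac{b_j}{a_j}+\log\frac6\mu .
\end{equation}
On the other hand, $S=(rg'/g)(1+\kappa\zeta_j')+r\kappa'\zeta_j'$. By \eqref{eq:kappa} and the assumed bound on $S$,
\[
rg'/g\ge(\alpha+1-2\delta)(\zeta_j')^2-o(1).
\]
Integrate against $\ud r/r$, use \eqref{eq:small} and \eqref{eq:budget}, and divide by $\log(b_j/a_j)\to\infty$. We obtain $\alpha+1-2\delta\le1$, as claimed.

\medskip
We apply Claim 3 using $\norm{y'}^2=1+(\zeta_j')^2\ge2(\zeta_j')^2$. In case {\bf(i)}, $g\le r(1+o(1))$ and $\inner{(G\circ y)'}{y'}\ge\mu\norm{y'}^2$. So we may take $\alpha=2\mu$, which gives $\mu\le\delta$.

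In case {\bf(ii)}, squaring $\norm{y'-(G\circ y)'}\le q\norm{y'}$ yields
\[
2\inner{(G\circ y)'}{y'}\ge(1-q^2)\norm{y'}^2+\norm{(G\circ y)'}^2\ge2\sqrt{1-q^2}\,\norm{y'}\norm{(G\circ y)'}.
\]
The component of $(G\circ y)'$ orthogonal to $e_1+\kappa e_2$ has length $g|\kappa'|/\sqrt{1+\kappa^2}$. By \eqref{eq:kappa}, we may therefore take $\alpha=(1-2\delta)\sqrt{2(1-q^2)}$. Since $1-2\delta\ge\frac12$, Claim 3 gives $1-q^2\le8\delta^2$.
\end{proof}

The two theorems answer the question of the introduction.

\begin{corollary}[\bf the sharp threshold]\label{cor:sharp}
Let $\dim H\ge2$, $\gamma>0$, $0\le\sigma\le\frac32\gamma$ and $\beta>0$. Consider all $F:H\to H$ that are strongly pseudomonotone with modulus $\gamma$ and for which $F-\sigma I$ is $\beta$-Lipschitz. The following are equivalent.
\begin{itemize}
\item[\bf(i)] $\beta^2<4\gamma^2+(\gamma-\sigma)^2$.
\item[\bf(ii)] Every such $F$ admits $\rho:H\to(0,\infty)$ for which $\proj_K\circ(I-\rho F)$ is a contraction for all $K$.
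\item[\bf(iii)] Every such $F$ admits a Lipschitz strongly monotone $G$ with $\Sol(K,G)=\Sol(K,F)$ for all $K$.
\item[\bf(iv)] Every such $F$ has the form $aG$ with $G$ strongly monotone and $\inf a>0$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:positive}, with a small $\delta>0$, shows that {\bf(i)} implies {\bf(ii)}. Taking $K=H$ and $G=\rho F$ shows that {\bf(ii)} implies {\bf(iii)}.

Assume {\bf(iii)}. By Lemma~\ref{lem:equiv}, $G=\rho F$ with $\rho>0$. If $\bar y$ is the common zero of $F$ and $G$, then $\norm{F(y)}\ge\gamma\norm{y-\bar y}$. Since $G$ is Lipschitz, $\rho$ is bounded, and $a=1/\rho$ gives {\bf(iv)}.

If {\bf(i)} fails, the class contains the operator of Theorem~\ref{thm:negative} with $\delta=0$. A representation as in {\bf(iv)} would contradict that theorem for $\rho=(\inf a)/a$.
\end{proof}

\begin{remark}[\bf behavior at the endpoint]\rm
For $\delta=0$, Theorem~\ref{thm:positive} still produces a monotone Lipschitz multiple of $F$; only the positive modulus is lost. Constraints do not remove the obstruction when the solution is interior. Indeed, if $0\in\operatorname{int}K$ and $\proj_K\circ(I-\rho F)$ contracts near its fixed point $0$, then the projection is inactive near $0$, and Theorem~\ref{thm:negative}{\bf(ii)} applies.
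\end{remark}

\section{Application to the Coupled System}\label{sec:coupled}

Theorem~\ref{thm:positive} applies to each frozen law separately, with $C=K(t)$. Because the relaxation is explicit, it also depends regularly on $(t,x)$ when the moving sets lie in a common domain.

\begin{assumption}[\bf data of the coupled system]\label{ass:data}\rm\leavevmode
\begin{itemize}
\item[\bf(i)] $A$ generates a $C_0$-semigroup, and $P$ is bounded, self-adjoint and coercive.
\item[\bf(ii)] The nonempty closed convex sets $K(t)$, $t\in[0,T]$, lie in a closed convex set $C$ for which $C-C$ has dense span. The map $t\mapsto\proj_{K(t)}(z)$ is continuous for every $z\in H$.
\item[\bf(iii)] The map $f$ is strongly measurable in $t$ and uniformly Lipschitz in $(x,u)$, and $f(\cdot,0,0)$ is integrable. The map $h$ is continuous in $t$ and uniformly Lipschitz in $x$.
\item[\bf(iv)] For some $\gamma$, $\sigma$ and $\delta>0$, all the operators \eqref{eq:frozen} belong to $\mathcal F_\delta(C;\gamma,\sigma)$.
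\end{itemize}
\end{assumption}
Condition {\bf(ii)} allows $C=H$, as well as the order interval in $L^2$ from the contact model of \cite{ZCP}. A \emph{mild solution pair} of \eqref{eq:system} is a continuous pair $(x,u)$ that satisfies the variation-of-constants formula and, for a.e.\ $t$, the inclusion.

\begin{theorem}[\bf one contraction for the coupled system]\label{thm:coupled}
Under Assumption~\ref{ass:data}, let $G_{t,x}$, $\rho_0$ and $q$ be given by Theorem~\ref{thm:positive} for $F_{t,x}$ on $C$. Define $\mathcal S(x,y):=(x^+,y^+)$ by
\begin{align*}
x^+(t)&:=e^{At}x_0+\int_0^te^{A(t-s)}f\bigl(s,x(s),P^{-1}y(s)\bigr)\,\ud s,\\
y^+(t)&:=\proj_{K(t)}\bigl(y(t)-\rho_0G_{t,x(t)}(y(t))\bigr).
\end{align*}
For every $q'\in(q,1)$, the map $\mathcal S$ is a $q'$-contraction on the continuous paths $[0,T]\to H\times C$, in a norm equivalent to the maximum norm. Its fixed point $(x,y)$ gives the unique mild solution pair $(x,P^{-1}y)$ of \eqref{eq:system}.
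\end{theorem}
\begin{proof}
By Lemma~\ref{lem:vi}, the point $\bar y(t,x)\in\Sol(C,F_{t,x})$ is continuous in $t$ and uniformly Lipschitz in $x$. By Lemma~\ref{lem:Gamma},
\[
G_{t,x}(y)=\Gamma\bigl(\gamma(y-\bar y(t,x)),F_{t,x}(y)\bigr)
\]
is continuous in $t$ and uniformly Lipschitz in $(x,y)$. Hence $\mathcal S$ maps continuous paths to continuous paths.

Let $\norm{e^{At}}\le Me^{\omega t}$. As in \cite{ZCP}, we use the Bielecki norm $\norm v_\lambda:=\max_te^{-\lambda t}\norm{v(t)}$ with $\lambda>\omega$. Writing $\Delta$ for the difference of two paths, we have
\[
\norm{\Delta x^+}_\lambda\le\frac{L_1}{\lambda-\omega}\bigl(\norm{\Delta x}_\lambda+\norm{\Delta y}_\lambda\bigr),\qquad
\norm{\Delta y^+}_\lambda\le L_2\norm{\Delta x}_\lambda+q\norm{\Delta y}_\lambda,
\]
where $L_1,L_2>0$ do not depend on $\lambda$. For large $\lambda$, $\mathcal S$ is therefore a $q'$-contraction in the norm $(2L_2/q')\norm x_\lambda+\norm y_\lambda$.

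Since $G_{t,x}$ is a positive multiple of $F_{t,x}$, the equation $y^+(t)=y(t)$ is equivalent to the inclusion at time $t$. By continuity, it holds for a.e.\ $t$ exactly when it holds for all $t$. Thus fixed points correspond to mild solution pairs.
\end{proof}

\begin{remark}[\bf scope of the reduction]\rm
Suppose that $C=H$ and $P=I$. The feedback $\tilde h(t,x,u):=u-\rho_0G_{t,x}(u)$ is then $q$-Lipschitz in $u$, so it meets the smallness condition of \cite{ZCP}. It produces the same solutions as $h$ for every moving set. By Corollary~\ref{cor:sharp}, such a replacement need not exist at the threshold.

The relaxation uses the solution $\bar y(t,x)$ on the ambient set $C$, though not the solutions on the sets $K(t)$. It is thus a computational rule only when $\bar y$ is known, and otherwise a structural statement. Example~\ref{ex:constant} shows that some information beyond the value $F(y)$ is unavoidable.
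\end{remark}

\section{Conclusion}\label{sec:concl}

In dimension at least two, a point-dependent relaxation makes the projection equation a contraction for all $L$-Lipschitz, $\gamma$-strongly pseudomonotone operators exactly when $L<\sqrt5\,\gamma$. Below this value, such laws are strongly monotone laws up to a scalar factor. From this value on, the variational inequality approach of \cite{ZCP} covers laws that neither the contraction argument nor the weighted construction can reach.

We have not determined the threshold for $\sigma>\frac32\gamma$, which for $P=I$ is the range $\gamma<\frac23$. We also do not know the threshold for gradient operators, or the largest ratio $L/\gamma$ that guarantees a merely monotone positive multiple.

\begin{thebibliography}{99}

\bibitem{BHS03} M. Bianchi, N. Hadjisavvas, and S. Schaible, \emph{On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone}, Journal of Convex Analysis, 10 (2003), 149--168.

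\bibitem{BT20} B. Brogliato and A. Tanwani, \emph{Dynamical systems coupled with monotone set-valued operators: formalisms, applications, well-posedness, and stability}, SIAM Review, 62 (2020), 3--129.

\bibitem{CR05} J.-P. Crouzeix and T. Rapcs\'ak, \emph{Integrability of pseudomonotone differentiable maps and the revealed preference problem}, Journal of Convex Analysis, 12 (2005), 431--446.

\bibitem{dF49} B. de Finetti, \emph{Sulle stratificazioni convesse}, Annali di Matematica Pura ed Applicata, 30 (1949), 173--183.

\bibitem{Fen56} W. Fenchel, \emph{\"Uber konvexe Funktionen mit vorgeschriebenen Niveaumannigfaltigkeiten}, Mathematische Zeitschrift, 63 (1956), 496--506.

\bibitem{Had03} N. Hadjisavvas, \emph{Continuity and maximality properties of pseudomonotone operators}, Journal of Convex Analysis, 10 (2003), no.~2.

\bibitem{John01} R. John, \emph{The concave nontransitive consumer}, Journal of Global Optimization, 20 (2001), 297--308.

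\bibitem{Kan77} Y. Kannai, \emph{Concavifiability and constructions of concave utility functions}, Journal of Mathematical Economics, 4 (1977), 1--56.

\bibitem{KSC93} S. Karamardian, S. Schaible, and J.-P. Crouzeix, \emph{Characterizations of generalized monotone maps}, Journal of Optimization Theory and Applications, 76 (1993), 399--413.

\bibitem{KV14} P. D. Khanh and P. T. Vuong, \emph{Modified projection method for strongly pseudomonotone variational inequalities}, Journal of Global Optimization, 58 (2014), 341--350.

\bibitem{KL26} P. Q. Khanh and F. Lara, \emph{On star monotone operators: theory and applications}, arXiv:2611.15151 (2026).

\bibitem{KVK16} D. S. Kim, P. T. Vuong, and P. D. Khanh, \emph{Qualitative properties of strongly pseudomonotone variational inequalities}, Optimization Letters, 10 (2016), 1669--1679.

\bibitem{LS67} J.-L. Lions and G. Stampacchia, \emph{Variational inequalities}, Communications on Pure and Applied Mathematics, 20 (1967), 493--519.

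\bibitem{Mul99} S. M\"uller, \emph{Variational models for microstructure and phase transitions}, in Calculus of Variations and Geometric Evolution Problems, Lecture Notes in Mathematics 1713, Springer, 1999, 85--210.

\bibitem{PS08} J.-S. Pang and D. E. Stewart, \emph{Differential variational inequalities}, Mathematical Programming, 113 (2008), 345--424.

\bibitem{RGL26} P. Richt\'arik, K. Gruntkowska, and H. Li, \emph{Broximal gradient descent: a projection-free sister of projected gradient descent}, arXiv:2605.08850 (2026).

\bibitem{Zar60} E. H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Technical Report 160, Mathematics Research Center, University of Wisconsin, 1960.

\bibitem{ZCP} S. Zeng, J. Chen, and V. T. Phat, \emph{A coupled nonsmooth dynamical system: global well-posedness, stability and sensitivity analysis}, arXiv:2607.20133 (2026).

\end{thebibliography}
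\end{document}
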